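# A Short Proof of the Common-Rate Capacity of the Binary Multi-Way Relay Channel

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the theorem of Ong, Johnson, and Kellett that determines the common-rate capacity of the binary multi-way relay channel, for any number of users and any cross-over probabilities. In our functional-decode-forward strategy, all users transmit at once, with generator matrices that sum to zero. The relay removes the noise from the sum of their codewords and retransmits that sum. A single union bound then covers the uplink and every downlink. The upper bound is a counting argument, and it gives the strong converse. The only outside result used is the weak law of large numbers.

## 1 Introduction

We revisit the *common-rate* capacity of the binary multi-way relay channel (MWRC). In this network, $L\ge 2$ users have independent messages of equal length, and each user wants all of them. The users are connected only through a relay. The relay hears the modulo-2 sum of their signals, and every link adds independent binary noise.

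Gündüz *et al.* [1] studied the Gaussian MWRC. Ong, Johnson, and Kellett [2] found the common-rate capacity of the binary MWRC and achieved it by *functional-decode-forward*, in which the relay decodes a function of the messages rather than the messages themselves. They later extended the result to finite fields and unequal rates [3]. Both of their proofs obtain the upper bound from the cut-set theorem. For achievability, both schedule the users at most two at a time on the *uplink* (users to relay), use dithered linear codes there, and invoke a separate coding theorem for the *downlink* (relay to users).

We prove the capacity theorem of [2] in full from two observations.

- If the users' generator matrices sum to zero, the channel itself forms a codeword that carries what every user is missing. The relay can forward this same codeword. No schedule of pairs, dither, or second code is needed, and the error analysis is one union bound.
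- Whenever a user decodes correctly, a single received $n$-bit word determines both the other users' messages and the noise in that word, once everything else is fixed. This can happen in at most $2^n$ ways. The count replaces the cut-set theorem and the optimization over input distributions.

The underlying techniques are classical, and we credit them where they are used. Our contribution is the shorter route to the theorem.

Sec. 2 sets up the model, Sec. 3 proves the upper bound, and Sec. 4 gives the coding strategy that meets it. Sec. 5 concludes.

## 2 Channel Model

We use the model of [2]. All vectors are binary row vectors, and their arithmetic is modulo 2.

- The relay is node 0 and the users are nodes $1,\dots,L$. Over $n$ channel uses, node $j$ sends $\boldsymbol X_j\in\{0,1\}^n$ and receives $\boldsymbol Y_j\in\{0,1\}^n$.

- The uplink and the downlink are
$$\boldsymbol Y_0=\boldsymbol X_1\oplus\cdots\oplus \boldsymbol X_L\oplus \boldsymbol E_0,\qquad \boldsymbol Y_i=\boldsymbol X_0\oplus \boldsymbol E_i\quad(1\le i\le L). \tag{1}$$

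- Each bit of $\boldsymbol E_j$ equals 1 with probability $\rho_j\in[0,1]$. The messages $W_1,\dots,W_L$ are uniform on $\{0,1\}^k$. All messages and noise bits are mutually independent.

The users are *restricted*, meaning that $\boldsymbol X_i$ depends only on $W_i$. The relay is causal, meaning that its $t$-th transmitted bit depends only on its first $t-1$ received bits. User $i$ estimates the other messages from $\boldsymbol Y_i$ and $W_i$.

Such a code has rate $k/n$, and it *fails* if some user gets some message wrong. A common rate $R$ is *achievable* if there are codes of rate at least $R$, with lengths tending to infinity, whose failure probability tends to 0. The supremum of the achievable rates is the common-rate capacity $C$.

Let $H(\rho)=-\rho\log_2\rho-(1-\rho)\log_2(1-\rho)$, with $0\log_2 0=0$, and let $p_j$ be the distribution of $\boldsymbol E_j$. Given a real number $a$, define the set of *likely* noise vectors at node $j$ by
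$$T_j=\{\boldsymbol e\in\{0,1\}^n: p_j(\boldsymbol e)\ge 2^{-na}\}.$$
Probabilities sum to one, so $|T_j|\le 2^{na}$. Also, $-\frac1n\log_2p_j(\boldsymbol E_j)$ is an average of $n$ i.i.d. variables with mean $H(\rho_j)$. By the weak law of large numbers, as $n\to\infty$,
$$\Pr\{\boldsymbol E_j\in T_j\}\to\begin{cases}1,&\text{if } a>H(\rho_j),\\ 0,&\text{if } a<H(\rho_j).\end{cases} \tag{2}$$

## 3 An Upper Bound to the Common-Rate Capacity

We count the outcomes on which one user succeeds, in the manner of the point-to-point converses of Wolfowitz [4] and of Verdú and Han [5]. The result is a strong converse. Strong converses for general networks with a tight cut-set bound were proved by Fong and Tan [6].

**Theorem 1.** *Consider the binary MWRC of Sec. 2. If $(L-1)R>1-H(\rho_j)$ for some $j\in\{0,\dots,L\}$, then the failure probability of codes of rate at least $R$ tends to 1 as $n\to\infty$. In particular,*
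$$C\le\min_{0\le j\le L}\frac{1-H(\rho_j)}{L-1}. \tag{3}$$

*Proof of Theorem 1.* Choose $a$ with $1-(L-1)R<a<H(\rho_j)$. Let $i=j$ if $j\geq 1$, and let $i=1$ if $j=0$. Condition on $W_i$ and on all noise vectors except $\boldsymbol E_j$. What remains random is $\boldsymbol E_j$ and the independent tuple $U=(W_l)_{l\ne i}$, which is uniform on $2^{(L-1)k}$ values. There are now fixed functions $f$ and $g$ with the following properties.

- $\boldsymbol Y_j=f(U)\oplus\boldsymbol E_j$. If $j=0$, then $f(U)$ is the sum of the users' codewords. If $j=i$, it is the relay's transmission, which is determined by the messages and $\boldsymbol E_0$.
- User $i$'s estimate of $U$ is $g(\boldsymbol Y_j)$. This is immediate if $j=i$. If $j=0$, then $\boldsymbol Y_0$ determines $\boldsymbol X_0$, and hence $\boldsymbol Y_i=\boldsymbol X_0\oplus\boldsymbol E_i$.

When user $i$ is correct, $\boldsymbol Y_j$ determines $U=g(\boldsymbol Y_j)$, and then $\boldsymbol E_j=\boldsymbol Y_j\oplus f(U)$. So user $i$ is correct for at most $2^n$ values of the pair $(U,\boldsymbol E_j)$. Each value with $\boldsymbol E_j\notin T_j$ has probability less than $2^{-(L-1)k}2^{-na}$. Since $k\ge nR$,
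$$\Pr\{\text{user } i\text{ is correct}\}\le\Pr\{\boldsymbol E_j\in T_j\}+2^{n(1-(L-1)R-a)}. \tag{4}$$
The right-hand side depends neither on the code nor on the values we conditioned on. It tends to 0 by (2) and the choice of $a$. □

## 4 Functional-Decode-Forward

For $L=2$, the users can share a linear code and let the relay decode the sum of their codewords [7, 8]. A relay that cleans up the combined signal and sends it back is the denoise-and-forward relay of Popovski and Yomo [9]. For $L\ge3$, the sum of codewords from one shared encoder tells the users too little. This is the reason given in [2] for dividing time among pairs of users.

We keep the simultaneous transmission and change the encoders. Two users who share a code have generator matrices that sum to zero, and this is the property that extends to $L$ users. The resulting uplink code is an instance of the linear computation codes of Nazer and Gastpar [10]. The function it computes pairs one user with each of the others, as in the time-division scheme of Islam *et al.* [11].

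### 4.1 Coding Strategy

Fix a rate $R>0$ and a number $a$ with
$$\max_{0\le j\le L}H(\rho_j)<a<1-(L-1)R, \tag{5}$$
and let $k=\lceil nR\rceil$. We first describe one *exchange*, which is an uplink block of length $n$ followed by a downlink block of length $n$.

#### 4.1.1 Uplink

Take $k\times n$ binary matrices $G_1,\dots,G_{L-1}$, and stack them into one $(L-1)k\times n$ matrix $G$. Set
$$G_L=G_1\oplus\cdots\oplus G_{L-1}.$$
User $i$ sends $\boldsymbol X_i=W_iG_i$. The channel adds these codewords to form
$$\bigoplus_{i=1}^{L}W_iG_i=\bigoplus_{i=1}^{L-1}(W_i\oplus W_L)G_i=VG, \tag{6}$$
where $V=(W_1\oplus W_L,\dots,W_{L-1}\oplus W_L)$.

All nodes decode by the same rule. Node $j$ outputs the unique $v\in\{0,1\}^{(L-1)k}$ with $\boldsymbol Y_j\oplus vG\in T_j$. If there is no such $v$, or more than one, it outputs zero.

#### 4.1.2 Downlink

The relay decodes an estimate $\hat V$ and sends $\hat VG$, which each user decodes in turn. A user who obtains $V$ has all the messages. Indeed, user $L$ already knows $W_L$, and user $i<L$ finds it by adding $W_i$ to the $i$-th part of $V$. Adding $W_L$ to every part of $V$ gives the rest.

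### 4.2 A Sufficient Condition for Reliable Uplink and Downlink

Call the noise at node $j$ *correctable* if
$$\boldsymbol E_j\in T_j\quad\text{and}\quad \boldsymbol E_j\oplus uG\notin T_j\ \text{ for all } u\ne0. \tag{7}$$
Suppose that node $j$ receives $VG\oplus\boldsymbol E_j$ with correctable noise. Then $\boldsymbol Y_j\oplus vG=\boldsymbol E_j\oplus(V\oplus v)G$ lies in $T_j$ exactly when $v=V$, so the node decodes $V$. Applying this first to the relay and then to the users, we see that the exchange succeeds whenever all $L+1$ noise vectors are correctable.

Following Elias [12], choose $G$ uniformly at random, independently of the noise. For $u\neq0$, the vector $uG$ is uniform on $\{0,1\}^n$, so $\boldsymbol E_j\oplus uG$ lies in $T_j$ with probability $|T_j|/2^n\le2^{n(a-1)}$. A union bound over $j$ and $u$ shows that some noise vector is not correctable with probability at most
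$$\delta_n=\sum_{j=0}^{L}\Big(\Pr\{\boldsymbol E_j\notin T_j\}+2^{(L-1)k+n(a-1)}\Big). \tag{8}$$
This is an average over $G$, so for some fixed $G$ the exchange fails with probability at most $\delta_n$. By (2), (5), and $k\le nR+1$, we have $\delta_n\to0$.

### 4.3 Achievable Rates and the Capacity

We now obtain the main theorem of [2].

**Theorem 2.** *For every $L\ge2$ and all $\rho_0,\dots,\rho_L\in[0,1]$, the binary MWRC of Sec. 2 has common-rate capacity*
$$C=\frac{1-\max_{0\le j\le L}H(\rho_j)}{L-1}, \tag{9}$$
*and functional-decode-forward achieves it.*

*Proof of Theorem 2.* Theorem 1 gives the upper bound. The rate 0 is trivially achievable, so let $R$ be any positive rate below the right-hand side of (9). Then some $a$ satisfies (5).

Overlap $B$ exchanges in $B+1$ blocks of length $n$, as in [3]. The $b$-th exchange uses the uplink in block $b$ and the downlink in block $b+1$, and idle nodes send zeros. The relay is causal, and it decodes and forwards only the function $V$ of each message tuple. This code has rate at least $RB/(B+1)$, and it fails with probability at most $B\delta_n$. For fixed $B$, that probability tends to 0 as $n\to\infty$. Hence $RB/(B+1)$ is achievable for every $B$, and $C\geq R$. □

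## 5 Conclusion

We have derived the common-rate capacity of the binary MWRC from the identity (6), one union bound, and one count of outcomes. Generator matrices that sum to zero let all users transmit together and let one codeword serve both hops. The two cases of the law of large numbers in (2) then give the two halves of the theorem.
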